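\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{modelG}{Model G}
\newtheorem*{modelD}{Model D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\sN}{\mathsf N}
\newcommand{\pval}{p_{\mathrm{val}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{Detection and prediction in mosaic tests of cluster independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

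\begin{document}
\maketitle

\begin{abstract}
The mosaic permutation test of Spector, Barber and Cand\`es checks whether the clusters of a panel are independent. Under an invariance assumption it is exact for every test statistic, including learned ones. Its guarantee without invariance covers only quadratic statistics whose weights are fixed in advance. Which violations of cluster independence can \emph{any} test with the second guarantee detect? We answer this question for weak dependence of arbitrary structure: the threshold for detection equals the threshold for predicting the mean of each cluster from other clusters. A hold-out version of the mosaic test, which keeps both guarantees for every learning algorithm, attains this threshold. The main step converts an arbitrary robust test into a learning algorithm, in finite samples, at the cost of a factor in signal strength that tends to one as the dependence per cluster vanishes. For strong dependence, we show that no finite factor suffices.
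\end{abstract}

\section{Introduction}

\subsection{Setting}

Consider the panel model $Y_{i,t}=X_{i,t}^\top\beta+\epsilon_{i,t}$ with fixed covariates, $T$ periods, and units partitioned into clusters $C_1,\dots,C_M$. \citet{SBC} test the hypothesis that the error matrices $\epsilon_{C_1},\dots,\epsilon_{C_M}$ are independent. They fix a symmetric $T\times T$ matrix $P$ with $P^2=I_T$, such as $-I_T$ or the swap of adjacent periods. They compute ``mosaic'' residuals $\hat\epsilon$ cluster by cluster, and compare a statistic with its values after $P$ is applied to random subsets of clusters.

Their test has two guarantees. It is \emph{exact}, for every statistic, if applying $P$ to any set of clusters leaves the law of the errors unchanged (joint invariance). It is also \emph{robust}: under regularity conditions, it is asymptotically valid for independent, mean-zero, sub-Gaussian clusters with no invariance at all. The second guarantee is proved for quadratic statistics with fixed weights.

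The randomization acts only on
\[
U_m:=\tfrac12\,\hat\epsilon_{C_m}(I_T-P),\qquad m\in[M],
\]
and the quadratic test depends on the data only through $U=(U_1,\dots,U_M)$. We need two facts from \citet[Section 3.1 and Appendix A.1]{SBC}. The matrix $U_m$ is a fixed orthogonal projection of $\epsilon_{C_m}$, and applying $P$ to cluster $m$ turns $U_m$ into $-U_m$. Joint invariance therefore implies
\begin{equation}\label{eq:sign}
(U_1,\dots,U_M)\overset{d}{=}(s_1U_1,\dots,s_MU_M)\quad\text{for all }s\in\{\pm1\}^M.
\end{equation}
We identify the range of the $m$th projection with $\R^{d_m}$, discard clusters with $d_m=0$, and write $|\cdot|$ for the Euclidean norm. A \emph{test} is a measurable function $\phi(U)\in[0,1]$. For $P=-I_T$ this includes every test based on mosaic residuals, and every test at all if there are no covariates.

\begin{definition}[Robustness]
Let $\cH(B)$ be the set of laws under which $U_1,\dots,U_M$ are independent and, for all $m$ and all unit vectors $v$,
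\[
\E U_m=0,\qquad \E\ip{v}{U_m}^2\ge 1/B,\qquad \E\exp(\ip{v}{U_m}^2/B)\le2.
\]
Fix $\alpha\in(0,1/2)$. Tests $\phi_M$ are \emph{robust} if $\limsup_{M\to\infty}\sup_{\cH(B)}\E\phi_M\le\alpha$ for every $B$. They are \emph{consistent} against laws $\Q_M$ if their power under $\Q_M$ tends to one.
\end{definition}

Each cluster is observed once and may have its own law, so $\cH(B)$ is a large null hypothesis. This paper asks what remains detectable by a robust test, and whether a mosaic test can detect all of it.

\subsection{Contribution}

\textbf{Contribution 1: a universal family of mosaic tests.} We hold out a random fraction of the clusters, learn to predict them from the rest, and randomize only the held-out clusters. Standard arguments show that this test is exact and robust for every learner (Theorem \ref{thm:valid}). Our main result is that the family misses essentially nothing. Given any robust test, we construct one learner such that, whenever the given test has high power at a weak signal $x$, the hold-out test has high power at $\lambda x$ (Theorem \ref{thm:main}). The bound holds in finite samples, and $\lambda$ can be taken to tend to one as the signal per cluster tends to zero.

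\textbf{Contribution 2: detection equals prediction.} Visit the clusters in random order, and add up the squared norms of their conditional means given the earlier clusters. For weak dependence, the signal strength at which this sum diverges equals the signal strength at which robust detection becomes possible, including the constant (Theorem \ref{thm:equiv}). We assume no mixing, factor structure, sparsity or exchangeability.

\textbf{The role of weak dependence.} In Gaussian noise, dependence that cannot be predicted is exactly invisible as long as its size per cluster is below $\sqrt2$ noise standard deviations. At six standard deviations it can be detected robustly, and the hold-out tests miss it (Proposition \ref{prop:weak}). Some restriction on the strength of dependence is therefore necessary.

\subsection{Additional related literature}

First, many papers prove that particular randomization tests are valid without invariance; see \citet{Romano}, \citet{CRS} and, for fixed-effect regressions, \citet{Halk}. Tests of the level of clustering appear in \citet{IM} and \citet{MNW}, and \citet{factor} use learned statistics in a mosaic test under invariance. These papers analyze specific procedures. We know of no earlier result that describes the power available to all robust tests of cluster independence.

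Second, learning a direction on one part of the data and testing it on another goes back to \citet{Moran} and \citet{Cox}; see \citet{KR} and \citet{GS} for modern versions. In that literature the two parts are typically samples from one population. Here they are different clusters, and nothing in the setup says that one part carries information about the other. We have to deduce this from the existence of a powerful robust test. Without robustness it is false (Remark \ref{rem:needrobust}).

Third, detection and prediction are classically linked when the null is a single law. Examples are the next-bit test of \citet{Yao}, the likelihood-ratio formula of \citet{Kailath} for continuous-time white noise, and the singularity criterion of \citet{KLS}, which involves entire conditional laws. For composite nulls of independent variables with constrained means, the link can fail. \citet{VW} give an example, due to Z.~Zhang, of a valid e-value that no mixture of reordered martingales dominates. We show that for weak dependence the link holds, with a sharp constant, and that only conditional means matter.

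Fourth, our counterexample adapts the inequality of \citet{CHSH} and the correlations of \citet{PR}. It is well known in that literature that enough local noise removes violations of such inequalities \citep{Brunner}. Our proofs also use Hoeffding's decomposition, hypercontractivity \citep{Nelson}, and the Lipschitz property of smoothed tests \citep{BL}.

\section{Models of weak dependence}

An alternative is a mixture. A latent signal $x=(x_1,\dots,x_M)$ is drawn, and given $x$ the clusters are independent with joint law $\P_x$. At $x=0$, cluster $m$ has a mean-zero law $\nu_m$ with covariance $\Sigma_m$. We fix $b\ge1$ and assume $b^{-1}I\preceq\Sigma_m\preceq bI$. The results of Section \ref{sec:test} hold in each of two models.

\begin{modelG}[Gaussian noise]
Under $\P_x$, $U_m\sim\mathcal N(x_m,\Sigma_m)$. We put $\|x\|_*=\max_m|\Sigma_m^{-1/2}x_m|$. The dimensions $d_m$ are arbitrary.
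\end{modelG}

\begin{modelD}[Density perturbations]
Each $\nu_m$ is supported on $\{y:|\Sigma_m^{-1/2}y|\le b\}$, so $d_m\le b^2$. Each $x_m$ is a function with $\int x_m\,d\nu_m=0$, and under $\P_x$ the law of $U_m$ is $(1+x_m)\,d\nu_m$. We put $\|x\|_*=\max_m\|x_m\|_\infty$, which we require to be at most one.
\end{modelD}

Model G covers common factors, spatial shocks and nonlinear spillovers. Model D allows skewed or discrete errors, and dependence that enters through variances or higher moments.

The law of the latent signal will be arbitrary apart from a bound $\|x\|_*\le c$. This is what we mean by weak dependence. It can still ruin inference: in Model G with scalar clusters and $\Sigma_m=1$, a common shock $\pm c$ multiplies the variance of the cluster average by $1+Mc^2$.

\section{Testing cluster independence with learned weights}\label{sec:test}

\subsection{A hold-out mosaic test}

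Fix a fraction $\eta\in(0,1)$ and integers $K\ge1$ and $R\ge1/\alpha$.
\begin{enumerate}
\item \emph{Splitting}: draw $h_1,\dots,h_M$ i.i.d.\ Bernoulli$(\eta)$ and hold out $H=\{m:h_m=1\}$.
\item \emph{Learning}: compute weights $w_m\in\R^{d_m}$, $m\in H$, by any measurable function of $H$ and $(U_j)_{j\notin H}$. We call this function the \emph{learner} and write $\|w\|^2=\sum_{m\in H}|w_m|^2$.
\item \emph{Flattening}: if $|H|<K$, put $\bar w=0$. Otherwise obtain $\bar w$ by rescaling each of the $K$ longest $w_m$ to length $\|w\|/\sqrt K$, giving a fixed direction to any that vanish. In the second case,
\begin{equation}\label{eq:flat}
\max_m|\bar w_m|\le\frac{\|w\|}{\sqrt K},\qquad \|w\|\le\|\bar w\|\le\sqrt2\|w\|,\qquad \sum_m|\bar w_m-w_m|\le2\sqrt K\|w\|.
\end{equation}
\item \emph{Randomization}: let $\theta_m=\ip{\bar w_m}{U_m}$ and $S=\sum_{m\in H}\theta_m$. For $r\in[R]$, form $\tilde S_r$ by giving the $\theta_m$ independent uniform signs, which amounts to applying $P$ to a random subset of $H$. Report
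\[
\pval=\frac{1+\sum_{r=1}^R\I(\tilde S_r\ge S)}{R+1}.
\]
\end{enumerate}

\begin{theorem}[Validity for every learner]\label{thm:valid}
Under \eqref{eq:sign}, $\P(\pval\le\alpha)\le\alpha$. Under any law in $\cH(B)$, $\P(\pval\le\alpha)\le\alpha+\varepsilon_B(K)$, where $\varepsilon_B(K)$ depends only on $(B,K)$ and tends to zero as $K\to\infty$.
\end{theorem}

The test is thus robust whenever $K\to\infty$. The learner need not be stable or accurate.

\begin{remark}[Why learn the weights?]
In Model G with $d_m=1$ and $\Sigma_m=1$, divide the clusters into $n$ regions of size $k$, and let one random region receive a common shock $\pm c$. Let $n\to\infty$ and $c\to0$. Choosing the region with the largest absolute training sum gives a consistent test once $c^2k\ge(2+\varepsilon)\log n$, if $\eta$ is small and $K$ grows slowly. By Cauchy--Schwarz, the mean of any fixed statistic $\sum_{m<m'}s_{mm'}U_mU_{m'}$ moves by at most $c^2k/\sqrt n$ of its standard deviations under $\P_0$.
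\end{remark}

\subsection{Optimality among robust tests}

We introduce notation, state the key construction, and then derive a finite-sample and an asymptotic consequence.

\subsubsection{Key assumptions and notation}

We measure the power of a test $\phi$ at $x$ on the normal scale,
\[
z_\phi(x):=\max\{0,\Phi^{-1}(\E_x\phi)\},
\]
so that the power tends to one exactly when $z_\phi(x)\to\infty$. For $0<c<\sqrt2$, put $\kappa(c)=1-e^{c^2/2-1}$ and
\begin{equation}\label{eq:Lambda}
\Lambda(c)=\sqrt{1+c^{2/3}}\left(1+\frac{e\,c\,\big(c+\sqrt{2+4c^{-2/3}}\big)}{\kappa(c)}\right)+\sqrt{\frac{(1+c^2)e^{c^2}-1}{\kappa(c)}}.
\end{equation}
We have not optimized this function. What matters is that it is continuous and equals $1+O(c^{2/3})$ as $c\to0$.

\begin{definition}
A pair $(c,\lambda)$ of positive numbers is \emph{admissible} in Model G if $c<\sqrt2$ and $\lambda>\Lambda(c)$. It is admissible in Model D if $\lambda c\le1$ and $\lambda^2\{1-(1+b)c\}>1+\lambda c$.
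\end{definition}

In both models, every $\lambda>1$ is admissible once $c$ is small enough.

\subsubsection{Key technical ingredient: turning a test into a predictor}

\begin{proposition}\label{prop:key}
Let $(c,\lambda)$ be admissible. There are $\eta\in(0,1)$ and $B,C<\infty$, depending only on $(b,c,\lambda)$, with the following property. For every $M$ and every test $\phi$ with $\sup_{\cH(B)}\E\phi\le1/2$, there is a learner such that $S^\circ:=\sum_{m\in H}\ip{w_m}{U_m}$ satisfies
\[
\E_{\lambda x}S^\circ\ge z_\phi(x)-C,\qquad \var_{\lambda x}(S^\circ)\le C,\qquad \E_{\lambda x}\|w\|^2\le C
\]
for all $x$ with $\|x\|_*\le c$.
\end{proposition}

The learner depends on $\phi$ and the noise laws, but not on $x$. It never sees cluster $m$ when it chooses $w_m$, yet its weights line up with the held-out means wherever $\phi$ is powerful.

The idea is as follows, for $\Sigma_m=I$. Suppose cluster $m$ has mean $\mu_m$, and subtract the signed measure $\ip{\mu_m}{y}\,\nu_m(dy)$ from its law. This removes the mean, and for weak signals the result is still a probability law. Doing so gradually in all clusters gives a path from the alternative into $\cH(B)$, along which a smoothed version of $\phi$ must decrease. Because the correction is linear in $\mu_m$, the derivative along the path has the form $\sum_m\ip{\mu_m}{g_m}$, where \emph{$g_m$ does not involve the signal in cluster $m$}. The learner estimates $g_m$ without bias from the training clusters. The estimate uses signed measures, so its variance could be exponential in $M$. The extra factor $\lambda$ keeps it bounded.

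\subsubsection{Finite-sample comparison and the detection threshold}

\begin{theorem}[Comparison with any robust test]\label{thm:main}
Take $c,\lambda,\eta,\phi$ and the learner from Proposition \ref{prop:key}. There is $C'=C'(b,c,\lambda)$ such that, for all $K$ and all $x$ with $\|x\|_*\le c$, the hold-out mosaic test satisfies
\[
\P_{\lambda x}(\pval>\alpha)\le\frac{C'K}{\alpha\,z_\phi(x)^2}.
\]
\end{theorem}

The competitor $\phi$ need not be a randomization test, and it need not be exact under \eqref{eq:sign}.

Now let $M\to\infty$ with $b$ fixed; the dimensions and noise laws may change with $M$. Let $\xi=\xi^{(M)}$ be a random signal and let $\Q_M(\lambda)=\E\,\P_{\lambda\xi}$ be the resulting law of $U$. Let $\pi$ be an independent uniform ordering of $[M]$. Under $\Q_M(\lambda)$, define the \emph{predictability}
\[
\Pi_M(\lambda):=\sum_{j=1}^M\Big|\E\big[U_{\pi(j)}\,\big|\,\pi,U_{\pi(1)},\dots,U_{\pi(j-1)}\big]\Big|^2 .
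\]

\begin{theorem}[Detection equals prediction]\label{thm:equiv}
Suppose $\|\xi^{(M)}\|_*\le c_M$ almost surely, where $c_M\to0$. Consider three statements about $\lambda>0$.
\begin{enumerate}
\item[(a)] Some robust sequence of tests is consistent against $\Q_M(\lambda)$.
\item[(b)] Some sequence of hold-out mosaic tests with $K\to\infty$ is consistent against $\Q_M(\lambda)$.
\item[(c)] $\Pi_M(\lambda)\to\infty$ in probability.
\end{enumerate}
If any one of them holds at $\lambda$, then all three hold at every $\lambda'>\lambda$.
\end{theorem}

The three statements therefore share a single threshold in $[0,\infty]$.

\begin{remark}[Robustness drives the result]\label{rem:needrobust}
In Model G with $d_m=d$ and $\Sigma_m=I$, let $\xi_m=s_mF$. Here the factor $F$ is uniform on the sphere of radius $c$, and the loadings $s_m$ are i.i.d.\ uniform signs. The statistic $\sum_m|U_m|^2$ separates this law from $\P_0$ once $Mc^4/d\to\infty$. However, $\Pi_M\equiv0$, and given $F$ the law belongs to the null. So Theorems \ref{thm:main} and \ref{thm:equiv} fail for tests that are only required to be valid at $\P_0$.
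\end{remark}

\section{The role of weak dependence}

Call $U$ \emph{unpredictable} if $\E[U_m\mid(U_j)_{j\ne m}]=0$ for all $m$.

\begin{proposition}\label{prop:weak}
Consider Model G.
\begin{enumerate}
\item[(i)] If $\|\xi\|_*\le c<\sqrt2$ and $U\sim\Q_M(1)$ is unpredictable, then $\Q_M(1)$ is a mixture of laws in $\cH(B)$, where $B=B(b,c)$. No test has power against it greater than its size on $\cH(B)$.
\item[(ii)] There are signals with $\|\xi\|_*\le6$ for which $U$ is unpredictable and a robust test is consistent against $\Q_M(1)$. For every fixed $\lambda>0$, every sequence of hold-out mosaic tests with $K\to\infty$ has power at most $\alpha+o(1)$ against $\Q_M(\lambda)$.
\end{enumerate}
\end{proposition}

Thus independence of mean-zero clusters has testable implications beyond unpredictability, but they cannot be violated by weak dependence in Gaussian noise.

\section{Discussion}

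For weak dependence, designing a robust test of cluster independence reduces to predicting clusters from one another. Among tests based on $U$, also demanding exactness under joint invariance does not move the detection threshold. Several limitations remain.
\begin{itemize}
\item \emph{Computation}: our learner is an explicit but high-dimensional integral. We do not show that a fast test yields a fast learner, and no single learner is claimed to work against all alternatives.
\item \emph{Local power}: the results concern consistency. They do not rule out a loss from splitting when the best limiting power is strictly between $\alpha$ and one.
\item \emph{The data used}: competitors are functions of $U$. We do not measure the cost of cluster-by-cluster estimation, or of discarding $\hat\epsilon(I_T+P)$ when $P\ne-I_T$.
\item \emph{The critical strength}: in Model G, the largest $c$ for which some finite $\lambda$ suffices lies between $\sqrt2$ and $6$. We do not know its value.
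\end{itemize}

\appendix

\section{Proofs for validity results}

The next lemma is the usual robustness argument for linear sign-flip statistics; compare \citet{Romano} and \citet[Section 4]{SBC}. We allow blocks of size two for use in Proposition \ref{prop:weak}.

\begin{lemma}\label{lem:clt}
Let $(\theta_m)$ be mean-zero and uncorrelated, and split into independent blocks of size at most two. Suppose $s^2=\sum_m\E\theta_m^2>0$ and $\sum_m\E\theta_m^4\le\varepsilon s^4$. Then $\P(\pval\le\alpha)\le\alpha+o(1)$ as $\varepsilon\to0$, uniformly over such variables and over $R$.
\end{lemma}

\begin{proof}
Take any sequence of instances with $\varepsilon\to0$, and put $V^2=\sum_m\theta_m^2$. Lyapunov's theorem for the block sums gives $S/s\Rightarrow\mathcal N(0,1)$. Also $\var(V^2)\le2\varepsilon s^4$ and $\sum_m\E|\theta_m|^3\le\sqrt\varepsilon s^3$. Hence $V/s\to1$ and $\sum_m|\theta_m|^3/V^3\to0$ in probability.

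Let $p_\infty=\P(\tilde S_1\ge S\mid\theta)$. The Berry--Esseen theorem, applied given $\theta$, shows that $p_\infty-\Phi(-S/V)\to0$ in probability. So $p_\infty$ converges to the uniform law in Kolmogorov distance. Finally, $\P(\pval\le\alpha\mid\theta)$ is a nonincreasing $[0,1]$-valued function of $p_\infty$, with integral $\lfloor\alpha(R+1)\rfloor/(R+1)\le\alpha$. Its expectation exceeds $\alpha$ by at most that Kolmogorov distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
Condition on $H$ and $(U_j)_{j\notin H}$, which fixes $\bar w$. If $\bar w=0$ then $\pval=1$, so assume $\bar w\ne0$.

Under \eqref{eq:sign}, the conditional law of $(\theta_m)_{m\in H}$ is invariant under sign changes. Given also $(|\theta_m|)_{m\in H}$, the variables $S,\tilde S_1,\dots,\tilde S_R$ are i.i.d. This proves the first claim.

Under $\cH(B)$, the $\theta_m$ are independent and mean-zero, with $\E\theta_m^2\ge|\bar w_m|^2/B$ and $\E\theta_m^4\le2B^2|\bar w_m|^4$. By \eqref{eq:flat}, Lemma \ref{lem:clt} applies with $\varepsilon=2B^4/K$.
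\end{proof}

\section{Main proof details for optimality results}

From now on, $C$ depends only on $(b,c,\lambda)$ and may change between lines. We write $k(u)=\int u\,dk$.

\subsection{Proof of Proposition \ref{prop:key}}

We may assume $\Sigma_m=I$. Indeed, the maps $y_m\mapsto\Sigma_m^{1/2}y_m$ send $\cH(B)$ into $\cH(bB)$. Mapping the weights back by $\Sigma_m^{-1/2}$ preserves $S^\circ$ and multiplies $\|w\|^2$ by at most $b$.

For $r\in(0,1)$, define a Markov kernel $\sN_r$ acting independently on each cluster. In Model G it replaces $y_m$ by $ry_m+\sqrt{1-r^2}\,G_m$, with $G_m$ standard normal. In Model D it keeps $y_m$ with probability $r$ and otherwise redraws it from $\nu_m$. In both models,
\begin{equation}\label{eq:semigroup}
\sN_r\text{ maps }\P_x\text{ to }\P_{rx}.
\end{equation}
For $\sigma\in(0,1)$, put $a=x/\sigma$, $\bar c=c/\sigma$ and $\rho=1/(\lambda\sigma)$. By admissibility and continuity, we can fix $\sigma$ so close to one that
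\begin{equation}\label{eq:slack}
\begin{aligned}
&\bar c<\sqrt2\ \text{ and }\ \rho\Lambda(\bar c)<1&&\text{in Model G},\\
&\rho^2(1+\lambda c)<1-\delta,\ \text{ where }\delta:=(1+b)\bar c,&&\text{in Model D}.
\end{aligned}
\end{equation}
In particular $\rho<1$. The proof has five steps. The three lemmas stated along the way are proved in Appendix \ref{app:tech}.

\medskip\noindent\underline{Step 1: a path into the null.}
Let $\P_{a,m}$ be the $m$th marginal of $\P_a$ and let $\mu_m$ be its mean. For $t\in[0,1]$, define
\[
k_{m,t}(dy)=\P_{a,m}(dy)-(1-t)\ip{\mu_m}{y}\,\nu_m(dy),\qquad k_t=\bigotimes_m k_{m,t}.
\]

\begin{lemma}\label{lem:path}
Each $k_{m,t}$ is a probability law with mean $t\mu_m$. For some $B=B(b,\bar c)$, both $k_0$ and its image under $\sN_\sigma$ belong to $\cH(B)$.
\end{lemma}

This fixes $B$. Taking $x=0$ shows that $\P_0\in\cH(B)$.

\medskip\noindent\underline{Step 2: replacing the test by a concentrated statistic.}

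\begin{lemma}\label{lem:stat}
There is a function $f$, not depending on $x$, which is Lipschitz in Model G and bounded in Model D, such that for all $\|x\|_*\le c$ and $t\in[0,1]$,
\[
k_1(f)\ge z_\phi(x),\qquad k_0(f)\le C,\qquad \var_{k_t}(f)\le C.
\]
\end{lemma}

\noindent\underline{Step 3: estimating the path in one cluster.}
Expectations in Steps 3--5 are under $\P_{\lambda x}$ and the random split. Define the random signed measure
\[
\hat k_{m,t}(dy)=\sN_\rho(U_m,dy)-(1-t)\rho\ip{U_m}{y}\,\nu_m(dy).
\]
It has total mass one. Since $\rho\lambda x=a$, we have $\rho\,\E U_m=\mu_m$, and \eqref{eq:semigroup} gives $\E\hat k_{m,t}=k_{m,t}$. Put $L_mu=\int u(y)\,y\,\nu_m(dy)\in\R^{d_m}$.

\begin{lemma}\label{lem:contract}
There is $\omega_0=\omega_0(b,c,\lambda)\in(0,1)$ such that, whenever $k_{m,t}(u)=0$ and $k_{m,t}(u^2)=1$,
\[
\E[\hat k_{m,t}(u)^2]\le\omega_0\qquad\text{and}\qquad\nu_m(u)^2+|L_mu|^2\le C.
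\]
\end{lemma}

To avoid using held-out data, set
\[
\tilde k_{m,t}=\nu_m+\frac{1-h_m}{1-\eta}\,(\hat k_{m,t}-\nu_m).
\]
This also has mass one and expectation $k_{m,t}$, and it equals $\nu_m$ when $m\in H$. For $u$ as in Lemma \ref{lem:contract}, we have $\E\hat k_{m,t}(u)=0$ and hence
\begin{equation}\label{eq:omega}
\E[\tilde k_{m,t}(u)^2]=\frac{\E[\hat k_{m,t}(u)^2]+\eta\,\nu_m(u)^2}{1-\eta}\le\frac{\omega_0+C\eta}{1-\eta}=:\omega.
\end{equation}
Fix $\eta$ so small that $\omega<1$.

\medskip\noindent\underline{Step 4: the learner.}
For every $m\in[M]$, define
\[
\hat F_t=\int f(y)\prod_j\tilde k_{j,t}(dy_j),\qquad
g_{m,t}=\int f(y)\,y_m\,\nu_m(dy_m)\prod_{j\ne m}\tilde k_{j,t}(dy_j).
\]
The integrals converge absolutely, since $f$ grows at most linearly. They involve neither $x$ nor the held-out data. So
\[
w_m:=\frac\rho\eta\int_0^1g_{m,t}\,dt,\qquad m\in H,
\]
defines a learner. Each $\tilde k_{m,t}$ is affine in $t$, and the product rule gives
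\[
\frac{d}{dt}\hat F_t=\rho\sum_{m=1}^M\frac{1-h_m}{1-\eta}\ip{U_m}{g_{m,t}}.
\]
Integrating over $t$ and comparing with the definition of $S^\circ$, we obtain
\begin{equation}\label{eq:identity}
S^\circ=\hat F_1-\hat F_0+\int_0^1\sum_{m=1}^M\ip{D_m}{g_{m,t}}\,dt,
\qquad D_m:=\rho\Big(\frac{h_m}\eta-\frac{1-h_m}{1-\eta}\Big)U_m.
\end{equation}
Here $\E D_m=0$ and $\E\ip{D_m}{v}^2\le C|v|^2$ for all $v$.

\medskip\noindent\underline{Step 5: analysis of variance.}
Fix $t$ and $x$. Write the Hoeffding decomposition of $f$ under $k_t$ as $f=\sum_{I\subset[M]}f_I$. Thus $f_I$ depends only on $(y_m)_{m\in I}$, it has mean zero in each of these arguments, and
\[
\sum_{I\ne\emptyset}k_t(f_I^2)=\var_{k_t}(f)\le C.
\]
Consider three operators on the mean-zero subspace of $L^2(k_{m,t})$:
\[
A_mu=\tilde k_{m,t}(u),\qquad L_mu,\qquad \Gamma_mu=\ip{D_m}{L_mu}.
\]
By \eqref{eq:omega} and Lemma \ref{lem:contract}, their squared norms are at most $\omega$, $C$ and $C$. The first and third take values in the mean-zero, square-integrable functions of $O_m:=(h_m,U_m)$, and the $O_m$ are independent. Put $A_I=\bigotimes_{j\in I}A_j$. Since each $\tilde k_{j,t}$ has mass one and $L_m$ annihilates constants,
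\begin{gather*}
\hat F_t=k_t(f)+\sum_{I\ne\emptyset}A_If_I,\qquad
g_{m,t}=\sum_{I\ni m}(L_m\otimes A_{I\setminus m})f_I,\\
\sum_m\ip{D_m}{g_{m,t}}=\sum_{I\ne\emptyset}\ \sum_{m\in I}(\Gamma_m\otimes A_{I\setminus m})f_I.
\end{gather*}
In each of these sums, terms with different $I$ are orthogonal: one of them has mean zero in some $O_j$ on which the other does not depend. The norm of a tensor product of Hilbert space operators is the product of the norms. Therefore
\begin{align*}
\var(\hat F_t)&\le\sum_{I\ne\emptyset}\omega^{|I|}\,k_t(f_I^2),\\
\sum_m\E|g_{m,t}|^2&\le C\sum_{I\ne\emptyset}|I|\,\omega^{|I|-1}\,k_t(f_I^2),\\
\E\Big(\sum_m\ip{D_m}{g_{m,t}}\Big)^2&\le C\sum_{I\ne\emptyset}|I|^2\,\omega^{|I|-1}\,k_t(f_I^2).
\end{align*}
As $\sup_{n\ge1} n^2\omega^{n-1}<\infty$, all three are at most $C$, uniformly in $t$ and $x$. The second bound gives $\E\|w\|^2\le C$. The first and third, with \eqref{eq:identity}, give $\var(S^\circ)\le C$. The integral in \eqref{eq:identity} has mean zero, so Lemma \ref{lem:stat} gives $\E S^\circ=k_1(f)-k_0(f)\ge z_\phi(x)-C$. \qed

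\subsection{Proof of Theorem \ref{thm:main}}

Write $z=z_\phi(x)$. For bounded $z$ the claim is trivial once $C'$ is large, so we may assume $z\ge1$ and $\E S^\circ\ge3z/4$. Under $\P_{\lambda x}$ we have $\E\ip{v}{U_m}^2\le C|v|^2$ for all $v$.

\medskip\noindent\underline{Step 1: enough clusters are held out.}
Since $\E_0\phi\le1/2$, we have $z^2\le CM$. In Model G, the Neyman--Pearson lemma gives $z\le c\sqrt M$. In Model D, $\frac12e^{-z^2/2}\ge\Phi(-z)=\E_x(1-\phi)\ge\frac12(1-c)^M$. Consequently
\[
\P(|H|<K)\le\E\frac{K}{|H|+1}\le\frac K{\eta M}\le\frac{CK}{z^2}.
\]

\noindent\underline{Step 2: the statistic is large.}
Condition on $H$ and the training data, with $|H|\ge K$. By Minkowski's inequality and \eqref{eq:flat}, the second moment of $S-S^\circ$ is at most $CK\|w\|^2$. Proposition \ref{prop:key} and Chebyshev's inequality then give $\P(S<z/2,\ |H|\ge K)\le CK/z^2$.

\medskip\noindent\underline{Step 3: the $p$-value is small.}
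Let $V^2=\sum_{m\in H}\theta_m^2$, so that $\E V^2\le C\,\E\|w\|^2\le C$. Given $\theta$ with $S\ge z/2$, each event $\{\tilde S_r\ge S\}$ has probability at most $4V^2/z^2$. If $\pval>\alpha$, then at least $\lfloor\alpha(R+1)\rfloor\ge\alpha(R+1)/2$ of these events occur. Markov's inequality gives $\P(\pval>\alpha,\ S\ge z/2)\le8\,\E V^2/(\alpha z^2)$. Adding the three bounds completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}

Let $\hat\mu_j$ be the $j$th conditional mean in the definition of $\Pi_M$. For large $M$ we choose versions with $|\hat\mu_j|\le1$ everywhere. Since the clusters are independent given $\xi$, the conditional second moment of $\ip{v}{U_{\pi(j)}}$ given $\pi$ and the earlier clusters is at most $C|v|^2$. Theorem \ref{thm:valid} shows that (b) implies (a) at the same $\lambda$.

\medskip\noindent\underline{Step 1: (c) implies (a) at the same $\lambda$.}
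Choose $\ell=\ell_M\to\infty$ with $\P(\Pi_M(\lambda)\ge\ell)\to1$. Put
\[
v_j=\hat\mu_j\,\I\Big(\sum_{i<j}|\hat\mu_i|^2<\ell\Big),\qquad Z=\sum_j\ip{v_j}{U_{\pi(j)}}.
\]
Then $\sum_j|v_j|^2\le\ell+1$ always, and $\sum_j|v_j|^2\ge\ell$ when $\Pi_M(\lambda)\ge\ell$. Under $\cH(B)$, $Z$ is a sum of martingale differences and $\E Z^2\le B(\ell+1)$. Under $\Q_M(\lambda)$, the same holds for $Z-\sum_j|v_j|^2$ with $C$ in place of $B$. So the test that rejects when $Z>\ell/2$, averaged over $\pi$, is robust and consistent.

\medskip\noindent\underline{Step 2: (a) at $\lambda$ implies (b) at $\lambda'$.}
After rescaling $\xi$, we may take $\lambda=1$. Choose $c$ such that $(c,\lambda')$ is admissible, and let $\phi_M$ be robust and consistent. For large $M$ we have $c_M\le c$, and the size of $\phi_M$ on $\cH(B)$ is at most $1/2$. Consistency gives $z_{\phi_M}(\xi)\to\infty$ in probability. Choose $K_M\to\infty$ so slowly that $K_M/z_{\phi_M}(\xi)^2\to0$ in probability. Theorem \ref{thm:main}, applied given $\xi$, and bounded convergence yield (b).

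\medskip\noindent\underline{Step 3: (a) at $\lambda$ implies (c) at $\lambda'$.}
Keep the learner from Step 2. By Proposition \ref{prop:key}, $S^\circ\to\infty$ in probability and $\E\|w\|^2\le C$ under $\Q_M(\lambda')$. Generate $H$ as the last $n$ clusters in the ordering $\pi$, where $n\sim\mathrm{Binomial}(M,\eta)$ is independent of everything else. Conditioning on $n$ does not change the $\hat\mu_j$, and $w$ is determined before the first held-out cluster is visited. Thus
\[
S^\circ-\sum_{j>M-n}\ip{w_{\pi(j)}}{\hat\mu_j}
\]
is a sum of martingale differences with second moment at most $C\,\E\|w\|^2$. By Cauchy--Schwarz, $S^\circ\le\|w\|\,\Pi_M(\lambda')^{1/2}+O_\P(1)$. Hence $\Pi_M(\lambda')\to\infty$ in probability. \qed

\subsection{Proof of Proposition \ref{prop:weak}}

\textbf{Part (i).} Again take $\Sigma_m=I$, and let the subscript $-m$ denote all clusters but $m$. Unpredictability gives
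\[
0=\E\big[U_me^{i\ip{s}{U_{-m}}}\big]=e^{-|s|^2/2}\,\E\big[\xi_me^{i\ip{s}{\xi_{-m}}}\big]\quad\text{for all }s,
\]
so $\E[\xi_m\mid\xi_{-m}]=0$. Form $k_{m,t}$ with $a=\xi$. The proof of Lemma \ref{lem:path} needs only $\|a\|_*\le c<\sqrt2$, so $k_0\in\cH(B)$. In $\Q_M(1)=\E\bigotimes_mk_{m,1}$, replace the factors $k_{m,1}$ by $k_{m,0}$ one at a time. The $m$th replacement changes the density at $y$ by the expectation of $\ip{\xi_m}{y_m}$ times a bounded function of $\xi_{-m}$, which is zero. Hence $\Q_M(1)=\E k_0$.

\medskip\noindent\textbf{Part (ii).} Take $d_m=1$ and $\Sigma_m=1$. Let $\chi(y)=1$ if $|y|>4$ and $\chi(y)=-1$ otherwise. Let $J(y,y')=-\chi(y)\chi(y')$ if both arguments are negative, and $J(y,y')=\chi(y)\chi(y')$ otherwise. Draw the pairs $(\xi_{2i-1},\xi_{2i})$ independently from the law on $\{\pm2,\pm6\}^2$ with mass proportional to
\[
\I(J(x,x')=1)/|xx'|.
\]
If $M$ is odd, put $\xi_M=0$. Given one member of a pair, the other takes one positive and one negative value, with probabilities inversely proportional to their sizes. Its conditional mean is zero, so $U$ is unpredictable for every $\lambda$.

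Given $H$ and the training data, the held-out $U_m$ are therefore mean-zero and uncorrelated, and they form independent blocks of size at most two. Their second moments are at least one, and their fourth moments are bounded in terms of $\lambda$. Lemma \ref{lem:clt} and \eqref{eq:flat} bound the power of any hold-out test by $\alpha+o(1)$.

To construct a robust test, put $W(y,y')=|yy'|\,\{J(y,y')-\frac12\}$. Let $Y,Y'$ be independent and mean-zero. Put $n=\E Y_+=\E Y_-$ and $e_\pm=\E[Y_\pm\chi(Y)]\in[-n,n]$, and define $n',e'_\pm$ likewise from $Y'$. Then
\[
\E W(Y,Y')=e_+(e'_++e'_-)+e_-(e'_+-e'_-)-2nn'\le0,
\]
since $|e'_++e'_-|+|e'_+-e'_-|\le2n'$. This is the inequality of \citet{CHSH}.

Under $\Q_M(1)$, condition on the signal $(x,x')$ of a pair, and write $Y=x+G$ and $Y'=x'+G'$. If $|G|<2$ and $|G'|<2$, then $J(Y,Y')=1$. Hence
\[
W(Y,Y')\ge|YY'|\,\big\{\tfrac12-2\,\I(|G|\ge2)-2\,\I(|G'|\ge2)\big\}.
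\]
As $|x|\ge2$, we have $\E[|Y|\,\I(|G|\ge2)]\le0.0456|x|+0.108\le0.1|x|\le0.1\,\E|Y|$. Therefore $\E W\ge0.1\,\E|Y|\,\E|Y'|\ge0.4$. By Chebyshev's inequality, rejecting when $\sum_iW(U_{2i-1},U_{2i})>M^{3/4}$ is robust and consistent. \qed

\section{Technical proofs}\label{app:tech}

When working in one cluster we drop the index $m$ and write $k=k_{m,t}$. In Model G, let $\gamma_a=\mathcal N(a,I)$, $\gamma=\gamma_0$ and $\kappa=\kappa(\bar c)$.

\subsection{Proof of Lemma \ref{lem:path}}

Since $\nu$ has mean zero and identity covariance, $k$ has mass one and mean $t\mu$.

\emph{Model G.} Here $\mu=a$, and
\begin{equation}\label{eq:zeta}
\frac{dk}{d\gamma_a}=1-(1-t)\zeta\ge1-\zeta_+\ge\kappa,\qquad
\zeta(y):=\ip ay\,e^{-\ip ay+|a|^2/2},
\end{equation}
because $re^{-r}\le1/e$ for all $r\in\R$. So $k$ is positive, with second moment at least $\kappa$ in every direction. Also $k\le\gamma_a+|\ip ay|\,\gamma$, so $\int e^{\ip vy^2/8}dk$ is bounded by a universal constant for unit $v$. By Jensen's inequality, this bound becomes $2$ when $8$ is replaced by a large enough $B$.

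\emph{Model D.} Cauchy--Schwarz gives $|\mu|\le\bar c$, so
\begin{equation}\label{eq:densD}
1-\delta\le dk/d\nu\le1+\delta.
\end{equation}
Thus $k$ is positive, is supported on $\{|y|\le b\}$, and has second moment at least $1-\delta$ in every direction.

In both models, $\sN_\sigma$ preserves independence and mean zero, and it changes these moment bounds by at most universal factors. \qed

\subsection{Proof of Lemma \ref{lem:stat}}

Let $\bar\phi=\sN_\sigma\phi$. By \eqref{eq:semigroup} and Lemma \ref{lem:path}, $k_1(\bar\phi)=\E_x\phi$ and $k_0(\bar\phi)\le1/2$. Hence $k_0\{\bar\phi\le3/4\}\ge1/3$. In each model we will choose $f$ so that $f\le4$ on this event. Chebyshev's inequality then gives $k_0(f)\le4+\{3\var_{k_0}(f)\}^{1/2}$, so it remains to bound $k_1(f)$ and the variances.

\medskip\noindent\textbf{Model G.} If $\phi=0$ almost everywhere, take $f=0$. Otherwise $0<\bar\phi<1$ everywhere, and we take $f=\max\{0,\Phi^{-1}(\bar\phi)\}$. As $\Phi$ is concave on $[0,\infty)$,
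\[
\Phi(k_1(f))\ge k_1(\Phi(f))\ge k_1(\bar\phi)=\E_x\phi.
\]
So $k_1(f)\ge z_\phi(x)$. The Neyman--Pearson lemma for $\sN_\sigma(y,\cdot)$ against $\sN_\sigma(y',\cdot)$ shows that $f$ is Lipschitz with constant $\sigma/\sqrt{1-\sigma^2}$.

It now suffices to prove a Poincar\'e inequality for $k_t$. We use the following form of Cheeger's inequality \citep{BH}: if a law on $\R$ with density $p$ and distribution function $F$ satisfies $\min(F,1-F)\le Ap$, then $\var(u)\le4A^2\,\E(u')^2$ for Lipschitz $u$. The Poincar\'e constant of a product is the largest constant among its factors.

After a rotation, $k$ is the product of a standard normal law and a law on $\R$ with
\[
p(y)=\Phi'(y-r)-sry\,\Phi'(y),\qquad F(y)=\Phi(y-r)+sr\,\Phi'(y),
\]
where $r=|a|<\sqrt2$ and $s=1-t$. For $y\le-1$, Mills' inequality gives $\Phi(y-r)\le\Phi'(y-r)$, so $F(y)\le p(y)$. For $y\ge-1$, monotonicity of Mills' ratio and \eqref{eq:zeta} give
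\[
1-F(y)\le1-\Phi(y-r)\le\frac{\Phi'(y-r)}{\Phi'(3)}\le\frac{p(y)}{\kappa\,\Phi'(3)}.
\]
Hence $\var_{k_t}(f)\le C$.

\medskip\noindent\textbf{Model D.} Put $\psi=1-\bar\phi$, so that $\psi\ge(1-\sigma)^M/2$. Let $f_0=\sqrt{\log(1/\psi)}$ and $f=\sqrt8f_0$. If $z=z_\phi(x)>0$, then $k_1(\psi)=\Phi(-z)\le\frac12e^{-z^2/2}$. By Markov's inequality, $f\ge2z$ with $k_1$-probability at least $1/2$. So $k_1(f)\ge z$.

For the variance, fix $y$ and let $\tau_m=\sigma\delta_{y_m}+(1-\sigma)\nu_m$, where $\delta_{y_m}$ is a point mass. The function $(1-\phi)/\psi(y)$ is a probability density with respect to $\bigotimes_m\tau_m$, and it is at most $1/\psi(y)$. Let $q_m$ be its $m$th marginal density, obtained by integrating out the other coordinates. Put $\Delta(r)=(\sqrt r-1)^2$. Squared Hellinger distance is at most relative entropy, and relative entropy with respect to a product law is superadditive. So
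\[
(1-\sigma)\sum_m\nu_m(\Delta(q_m))\le\sum_m\tau_m(\Delta(q_m))\le\sum_m\tau_m(q_m\log q_m)\le\log\frac1{\psi(y)}=f_0(y)^2.
\]
Let $y^{m,u}$ be $y$ with its $m$th entry replaced by $u$. Then
\[
r_m(u):=\psi(y^{m,u})/\psi(y)=\sigma q_m(u)+(1-\sigma)\nu_m(q_m),
\]
and convexity of $\Delta$ gives $\nu_m(\Delta(r_m))\le\nu_m(\Delta(q_m))$. If $f_0(y)>0$, the inequality $\log r\le2(\sqrt r-1)$ gives
\[
\big(f_0(y)-f_0(y^{m,u})\big)_+^2\le\frac{(\log r_m(u))_+^2}{f_0(y)^2}\le\frac{4\Delta(r_m(u))}{f_0(y)^2}.
\]
If $f_0(y)=0$, the left side vanishes. For every $y$, then,
\[
\sum_m\int\big(f_0(y)-f_0(y^{m,u})\big)_+^2\,\nu_m(du)\le\frac4{1-\sigma}.
\]
The Efron--Stein inequality \citep[Theorem 3.1]{BLM} bounds $\var_{k_t}(f_0)$ by the $k_t$-expectation of the same sum with $k_{m,t}$ in place of $\nu_m$. By \eqref{eq:densD}, $k_{m,t}\le2\nu_m$, so $\var_{k_t}(f_0)\le8/(1-\sigma)$. \qed

\subsection{Proof of Lemma \ref{lem:contract}}

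Since $\E\hat k(u)=k(u)=0$, the first claim is a bound on the variance of $\hat k(u)$.

\medskip\noindent\textbf{Model D.} By Bessel's inequality and \eqref{eq:densD}, $\nu(u)^2+|Lu|^2\le\nu(u^2)\le1/(1-\delta)$. We have
\[
\hat k(u)=\nu(u)+\rho\,u^\circ(U),\qquad u^\circ(y):=u(y)-\nu(u)-(1-t)\ip{Lu}{y}.
\]
The function $\ip{Lu}{\cdot}$ is the orthogonal projection of $u$ onto linear functions in $L^2(\nu)$, so $\nu((u^\circ)^2)\le\nu(u^2)$. The law of $U$ is at most $(1+\lambda c)\nu$. Hence $\var\hat k(u)\le\rho^2(1+\lambda c)/(1-\delta)$, which is below one by \eqref{eq:slack}.

\medskip\noindent\textbf{Model G.} Let $v=u(a+\cdot)$. By \eqref{eq:zeta}, $\gamma(v^2)=\gamma_a(u^2)\le1/\kappa$. Write $\rho U=a+\rho G$ with $G\sim\gamma$. Then
\[
\hat k(u)=\sN_\rho v(G)-(1-t)\ip{a+\rho G}{Lu}.
\]
The operator $\sN_\rho$ multiplies the Hermite component of degree $n$ by $\rho^n$. The linear component of $\sN_\rho v(G)$ is thus $\rho\ip G{Lv}$, and removing a fraction $1-t$ of it cannot increase the variance. So
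\begin{equation}\label{eq:twoterms}
\sd(\hat k(u))\le\sd(\sN_\rho v(G))+\rho\,|Lv-Lu|.
\end{equation}

\noindent\underline{The first term.}
Let $\tau=(1+\bar c^{2/3})^{-1/2}$, $p=1+\tau^2$ and $q=2+4\bar c^{-2/3}$, so that $1/p=1/2+1/q$. By \eqref{eq:slack}, $\rho<\tau$. The hypercontractive inequality of \citet{Nelson} states that $\|\sN_\tau v\|_{L^2(\gamma)}\le\|v\|_{L^p(\gamma)}$ in every dimension. Combining it with the Hermite expansion and H\"older's inequality,
\[
\sd(\sN_\rho v(G))\le\frac\rho\tau\|\sN_\tau v\|_{L^2(\gamma)}\le\frac\rho\tau\|u\|_{L^p(\gamma_a)}
\le\frac\rho\tau\,\|u\|_{L^2(k)}\,\big\|(dk/d\gamma_a)^{-1/2}\big\|_{L^q(\gamma_a)}.
\]
By \eqref{eq:zeta}, $(dk/d\gamma_a)^{-1/2}\le(1-\zeta_+)^{-1}\le1+\zeta_+/\kappa$, and $\zeta_+\le e\,|\ip ay|$. Under $\gamma_a$, the variable $\ip ay$ is $\mathcal N(|a|^2,|a|^2)$, so its $L^q$ norm is at most $\bar c(\bar c+\sqrt q)$. The first term in \eqref{eq:twoterms} is therefore at most $\rho$ times the first summand of $\Lambda(\bar c)$ in \eqref{eq:Lambda}.

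\medskip\noindent\underline{The second term.}
Let $\ell=d\gamma/d\gamma_a$, so that $\ell\,d\gamma=e^{|a|^2}d\gamma_{-a}$. For a unit vector $s$,
\[
\ip s{Lv-Lu}=\int u(y)\,\big\{\ip s{y-a}-\ip sy\,\ell(y)\big\}\,\gamma_a(dy).
\]
Expanding the square, the function in braces has squared $L^2(\gamma_a)$ norm
\[
1-2+e^{|a|^2}(1+\ip sa^2)\le(1+\bar c^2)e^{\bar c^2}-1.
\]
By Cauchy--Schwarz, $|Lv-Lu|$ is at most the second summand of $\Lambda(\bar c)$.

Together these give $\sd(\hat k(u))\le\rho\Lambda(\bar c)<1$. Finally, $|Lu|\le|Lv|+|Lv-Lu|\le C$, and $\gamma(u)^2\le\gamma_a(u^2)\,\gamma_a(\ell^2)\le e^{\bar c^2}/\kappa$. \qed

\end{document}
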